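# Distributed Surrounding under Directed Link Failures: Collapse onto Smooth Targets and a Characterization of Polytopes

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the surrounding controller of Lou and Hong, with consistent rotation weights, for a convex body in $\mathbb R^d$, $d\ge2$. We ask which initial states guarantee a positive final distance from the target under all uniformly jointly strongly connected switching digraphs. For a $C^2$ target, at least four agents and any strongly connected configuration graph, the only such states are those whose projection angles are already exactly the desired ones. From any other state outside the target, however distant, a suitable finite sequence of link failures makes every agent converge to the target. The number four cannot be lowered. For a complete configuration graph with at least $d+4$ agents, the worst-case final distance is positive near every surrounding formation if and only if the target is a polytope. In the plane, under the latter assumptions, we compute this distance exactly, except at borderline initial angles.

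## I. Introduction

Set coordination asks a group of agents to place itself relative to a region using only local information. The agents may have to gather in a convex set [3] or enclose a group of leaders [4]. Lou and Hong [1] proposed a controller for surrounding a planar convex set, in which each agent compares its projection vector with the rotated projection vectors of its neighbors. They proved that the rotated vectors agree asymptotically if the rotations are consistent and the switching digraph is uniformly jointly strongly connected. Proskurnikov and Cao [2] extended this to weighted graphs without a dwell time.

That conclusion allows two opposite outcomes: the team may surround the target at a positive distance, or it may fall onto the target. Initial conditions excluding the second outcome are known for undirected switching graphs and for fixed digraphs [1, Theorems 3 and 4], where a weighted mean is conserved. For switching digraphs and targets with interior, we know of no such conditions. The difficulty of computing or bounding the final distance is noted in [1, Remark 6] and [2, Remark 19], and [1] leaves higher dimensions open.

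Bounds valid for all switching signals usually come from invariance of the convex hull [5], [6]. This handles a point target, and it is used in [7] to keep lifted states away from the origin. Thunberg and Hu [8, Section 4.3] observed that a nonlinear scaling of the states can destroy the underlying inward-pointing property while consensus persists. Switching is treated as a control in [9] to find the worst speed of linear consensus, and [10] shows that digraphs can obstruct almost global consensus on spheres.

Our aim is to determine how far directed switching can move the limit of the surrounding controller. The answer depends on the shape of the target, as follows.

1. For $C^2$ targets and $n\ge4$ agents on any strongly connected configuration graph, every error in the initial projection angles can be turned into collapse by finitely many link failures. Independent random failures cause collapse with positive probability (Theorem 1). The statement is false for three agents (Theorem 2).
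2. For complete configuration graphs with $n\ge d+4$, polytopes are exactly the convex bodies whose worst-case final distance is positive near every formation. No regularity of the boundary is assumed (Theorems 3 and 4).
3. For complete configuration graphs with $d=2$ and $n\ge6$, this distance has a closed form, except at borderline initial angles (Theorem 5).

Section II collects the tools and states the problem. Section III contains the theorems, Section IV applies them to two examples, and Section V concludes.

*Notation*: $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product; $|A|$ is also the size of a finite set; $\hat a=a/|a|$; $\angle(a,b)$ is the angle between two vectors; $\operatorname{conv}A$ and $\operatorname{cone}A$ are the convex and conical hulls; $\operatorname{int}$ is the interior; $\iota=\sqrt{-1}$.

## II. Preliminaries and Formulation

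### A. Preliminaries

A *convex body* $K\subset\mathbb R^d$ is a compact convex set with nonempty interior. Let $P_K$ be the projection onto $K$ and put $\phi_K(y)=y-P_K(y)$. Let $h_K(v)=\max_{\xi\in K}\langle\xi,v\rangle$, and let $F_K(v)$ be the set of maximizers. We use the following standard facts [2], [11]. The maps $P_K$ and $\phi_K$ are nonexpansive, $\phi_K$ is the gradient of $\frac12|\phi_K|^2$, and

$$\langle y-y',\phi_K(y)-\phi_K(y')\rangle\ge|\phi_K(y)-\phi_K(y')|^2,\tag{1}$$

$$\phi_K(y)=p\iff y\in p+F_K(p).\tag{2}$$

For nonzero $a,b$, the triangle inequality gives

$$|\hat a-\hat b|\le 2|a-b|/|a|.\tag{3}$$

A point $\xi\in\partial K$ is *normal* if the boundary is twice differentiable there in the following sense. In suitable orthonormal coordinates centered at $\xi$, the body is locally $\{(s,\eta):\eta\le-f(s)\}$. Here $f$ is convex, $f(0)=0$, and all subgradients $g\in\partial f(s)$ satisfy $g=Ss+o(|s|)$ for a symmetric positive semidefinite matrix $S$.

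A normal point has a unique outer unit normal. By Alexandrov's theorem, almost all boundary points are normal [11, Sections 1.5 and 2.6], so normal points are dense in $\partial K$. Let $\Sigma(K)$ be the set of their outer unit normals. For a polytope, these are the facet normals.

**Lemma 1.** (i) If $\Sigma(K)$ is finite, then $K$ is a polytope.

(ii) Let $d=2$, and let $U$ be an open arc of directions, shorter than $\pi$, that misses $\Sigma(K)$. Then $F_K(v)$ is the same single point for all $v\in U$.

*Proof:* (i) Let $K'\supseteq K$ be the intersection of the supporting half-spaces with normals in $\Sigma(K)$. Density of the normal points gives $\partial K\subseteq\partial K'$. If there were a point $y\in K'\setminus K$, the open segment from an interior point of $K$ to $y$ would lie in $\operatorname{int}K'$ and cross $\partial K$. Hence $K=K'$.

(ii) Suppose that $\xi\in F_K(v)$ and $\xi'\in F_K(v')$ are distinct, with $v,v'\in U$. Normals turn monotonically along $\partial K$. Thus, at the inner points of one of the boundary arcs joining $\xi$ and $\xi'$, all normals lie in $U$. That arc contains a normal point, a contradiction. $\square$

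**Lemma 2.** Let $\xi$ be a normal point with outer unit normal $v$, and let $\rho>0$. Then

$$\phi_K(\xi+\rho v+w)=\rho v+Hw+o(|w|),$$

where $H$ is symmetric, $Hv=v$, and the eigenvalues of $H$ on $v^\perp$ lie in $[0,\lambda]$ for some $\lambda<1$. If $\partial K$ is $C^2$, then every boundary point is normal, and for fixed $\rho$ both $\lambda$ and the remainder are uniform in $\xi$.

*Proof:* Write $w=(w',w_d)$ in the coordinates above. The projection of $\xi+\rho v+w$ is a point $(s,-f(s))$ with $|s|\le|w|$. The projection vector is $\mu(g,1)$ for some $\mu>0$ and $g\in\partial f(s)$. Comparing coordinates gives

$$\mu=\rho+w_d+O(|w|^2),\qquad w'=s+\mu g=(I+\rho S)s+o(|w|).$$

Hence $H=\operatorname{diag}(\rho S(I+\rho S)^{-1},1)$. On a compact $C^2$ boundary, $S$ is bounded and the expansion of $g$ is uniform. $\square$

In a digraph on $\{1,\dots,n\}$, the arc $(i,j)$ means that $i$ hears $j$. A *signal* $\sigma$ is a piecewise constant choice of digraphs $\mathcal G_{\sigma(t)}$, with a positive dwell time that may depend on $\sigma$. Let $\mathcal N_i(t)$ be the set of nodes that $i$ hears at time $t$. The signal is *uniformly jointly strongly connected* (UJSC) if, for some $T>0$, the union of its graphs over every interval $[t,t+T)$ is strongly connected.

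We use the following *maximum principle* (cf. [2, Lemma 2]). If locally Lipschitz functions $g_i$ satisfy

$$\dot g_i\le\sum_{j\in\mathcal N_i(t)}(g_j-g_i)\quad\text{a.e.},\tag{4}$$

then $\max_ig_i$ is nonincreasing. Indeed, at almost every time the maximum has the same derivative as any function attaining it.

### B. Problem Formulation

Throughout, the target $X\subset\mathbb R^d$, $d\ge2$, is a convex body. The *configuration graph* $\mathcal G^w$ is strongly connected, and each of its arcs carries a rotation $W_{ij}$. The weights are *consistent*, meaning that $W_{ij}=Q_i^TQ_j$ for some rotations $Q_i$. Each *communication graph* $\mathcal G_{\sigma(t)}$ is obtained by deleting arcs from $\mathcal G^w$. The agents obey

$$\dot x_i=\sum_{j\in\mathcal N_i(t)}\big(W_{ij}\phi_X(x_j)-\phi_X(x_i)\big).\tag{5}$$

For $d=2$, this is the controller of [1].

Put $y_i=Q_ix_i$ and $X_i=Q_iX$, and write $\phi_i,h_i,F_i,\Sigma_i$ for the objects attached to $X_i$. Let $\Sigma=\bigcup_i\Sigma_i$. System (5) becomes

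$$\dot y_i=\sum_{j\in\mathcal N_i(t)}(z_j-z_i),\qquad z_i=\phi_i(y_i).\tag{6}$$

We say that agent $i$ *holds* the vector $z_i$. Its distance from the target is $r_i=|z_i|$, and its *bearing* is $\hat z_i$. Differentiation gives

$$\frac{d}{dt}r_i^2=\sum_{j\in\mathcal N_i(t)}\big(r_j^2-r_i^2-|z_j-z_i|^2\big).\tag{7}$$

Moreover, $\dot r_i=\sum_j(\langle z_j,\hat z_i\rangle-r_i)$ when $r_i>0$, and $\dot r_i=0$ at almost every time when $r_i=0$. Thus the $r_i$ satisfy (4), and $M=\max_ir_i$ decreases to a limit $r^*$. For UJSC signals, every $r_i$ tends to $r^*$ [2, Theorem 9]. The number $d^*$ of [1] is $(r^*)^2/2$.

**Definition 1.** A state is *exterior* if all $z_i\ne0$. An exterior state is *aligned* if all bearings coincide, and it is a *formation* if all $z_i$ coincide. The team *collapses* if $r^*=0$. The *guaranteed distance* of an initial state $y$ is

$$\underline r(y)=\inf\{r^*:\ y(0)=y,\ \sigma\text{ is UJSC}\}.$$

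An aligned state is thus one with exactly the desired projection angles.

An *outage* is a signal that equals $\mathcal G^w$ from some time on. It has finitely many switchings and is UJSC. A signal is *$\tau$-slotted* if it switches only at multiples of $\tau$. By *random failures* we mean the $\tau$-slotted signal in which each arc of $\mathcal G^w$ is present in each slot with a fixed probability in $(0,1)$, independently over arcs and slots.

Let $\mathcal R(y)$ be the closure of the set of states reachable from $y$ in finite time. Define $\mathcal R_\tau(y)\subseteq\mathcal R(y)$ likewise, using whole numbers of slots. Both sets are compact, since $M$ is nonincreasing.

Every finite piece of a signal acts continuously on states. Hence $y'\in\mathcal R(y)$ implies $\mathcal R(y')\subseteq\mathcal R(y)$, and the same holds for $\mathcal R_\tau$. We may therefore compose operations that are carried out only in the limit. Since every finite piece of a signal extends to an outage,

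$$\underline r(y)=\min\{M(y'):y'\in\mathcal R(y)\}.\tag{8}$$

Agent $i$ *follows* agent $j$, or the vector $b=z_j$, when $(i,j)$ is the only active arc. Then $\dot y_i=b-\phi_i(y_i)$ and all other agents are at rest.

**Lemma 3.** If $(i,j)$ is an arc of $\mathcal G^w$, then $\mathcal R_\tau(y)$ contains a state that differs from $y$ only in agent $i$ and has $z_i=z_j$.

*Proof:* Let $i$ follow $b=z_j$ forever. By (2), there is a point $y^b$ with $\phi_i(y^b)=b$. By (1),

$$\frac d{dt}\frac12|y_i-y^b|^2\le-|z_i-b|^2.$$

So $y_i$ is bounded, and $z_i\to b$ by Barbalat's lemma. Take a limit point of $y(k\tau)$. $\square$

We describe this operation by saying that $i$ *copies* $j$.

## III. Main Results

We address three questions. (i) Which initial states prevent collapse onto a smooth target? (ii) For which targets is a positive distance guaranteed near every formation? (iii) What is the guaranteed distance in the plane?

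### A. Smooth Targets

By Lemma 2, a projection vector responds faster in the normal direction than in the tangential ones. The next lemma repeats this effect, as in the power iteration for a dominant eigenvector. It produces a loss of distance with a negligible change of bearing.

**Lemma 4.** Let $p=\rho v$ with $\rho>0$ and $|v|=1$. Let $0<\tau<1$, $|m_0|\le\rho$ and $m_0\ne p$. Let $m_{k+1}$ be the vector held by an agent $i_k$ that starts at $\xi_k+p$, where $\xi_k\in F_{i_k}(v)$, and follows $m_k$ for time $\tau$. Assume either that $\partial X$ is $C^2$, or that $(i_k,\xi_k)$ is independent of $k$ and $\xi_k$ is a normal point of $X_{i_k}$.

Then $\delta_k=\rho-|m_k|$ is positive for $k\ge1$, and

$$\delta_k\to0,\qquad |\hat m_k-v|=o(\delta_k).$$

*Proof:* During step $k$, the follower's distance $r$ satisfies $r(0)=\rho$ and $\dot r\le|m_k|-r$. Therefore

$$\delta_{k+1}\ge(1-e^{-\tau})\delta_k.\tag{9}$$

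In step $0$ we have $\dot r(0)=\langle m_0,v\rangle-\rho<0$, and $e^t(\rho-r)$ is nondecreasing. Hence $\delta_1>0$, and all later $\delta_k$ are positive.

Let $w(t)$ be the follower's displacement during step $k$. By (1), $\langle w,\dot w\rangle\le|w||m_k-p|$, so $|w(t)|\le t|m_k-p|$. Nonexpansiveness gives $|m_{k+1}-p|\le\tau|m_k-p|$. Thus $m_k\to p$.

Lemma 2 now gives $\dot w=m_k-p-H_kw+o(|m_k-p|)$, uniformly on $[0,\tau]$. Solving this equation and applying Lemma 2 again,

$$m_{k+1}-p=(I-e^{-\tau H_k})(m_k-p)+o(|m_k-p|).$$

Let $m_k^\perp$ be the component of $m_k$ orthogonal to $v$. For large $k$ we have $\langle m_k,v\rangle>0$, and so $|m_k-p|\le\delta_k+2|m_k^\perp|$. Consequently, with $\lambda<1$ independent of $k$,

$$|m_{k+1}^\perp|\le(1-e^{-\lambda\tau})|m_k^\perp|+o(\delta_k+|m_k^\perp|).$$

By (9), the ratios $a_k=|m_k^\perp|/\delta_k$ satisfy

$$a_{k+1}\le(\gamma+o(1))a_k+o(1),\qquad \gamma=\frac{1-e^{-\lambda\tau}}{1-e^{-\tau}}<1.\tag{10}$$

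Hence $a_k\to0$. Finally, (3) gives $|\hat m_k-v|\le2|m_k^\perp|/|m_k|$. $\square$

Call a state $\bar y$ a *trap* if $\bar y_k\in X_k$ for every $k$, and two agents sit at boundary points whose outer unit normals are unique and different.

**Lemma 5.** If $\mathcal R(y)$ contains a trap, then some outage causes collapse from $y$. If $\mathcal R_\tau(y)$ contains a trap, then the outage can be taken $\tau$-slotted, and random failures cause collapse with positive probability.

*Proof:* Let $i,j$ be the two agents, let $v,v'$ be the normals, and put $\alpha=|v-v'|/2$. A limit of outer unit normals is an outer unit normal at the limit point. So there is $\delta>0$ such that on

$$\Omega=\{y':\max_k|y'_k-\bar y_k|\le2\delta\}$$

we have $|\hat z_i-\hat z_j|\ge\alpha$ whenever $z_i,z_j\neq0$. By (3), $|z_i-z_j|\ge\alpha r_i/2$ on $\Omega$, and this also holds if either vector vanishes. Hence $M\le(1+2/\alpha)\max_{k,l}|z_k-z_l|$. By strong connectivity, there is a constant $c>0$ such that, at each state of $\Omega$, some arc $(k,l)$ of $\mathcal G^w$ has $|z_k-z_l|\ge cM$.

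Call a slot *full* if its graph is $\mathcal G^w$. Consider a full slot $[0,\tau]$ spent in $\Omega$. By (7), the vector $E=(r_k^2)_k$ satisfies $\dot E=-LE-D$. Here $L$ is the unweighted Laplacian of $\mathcal G^w$, $D\ge0$, and $\sum_kD_k\ge c^2M(\tau)^2$.

The matrices $e^{-sL}$ are row stochastic, and for $\tau/2\le s\le\tau$ their entries are at least some $\beta>0$. Variation of constants gives

$$M(\tau)^2\le M(0)^2-\tfrac12\tau\beta c^2M(\tau)^2.$$

Thus $M(\tau)\le\vartheta M(0)$ for a constant $\vartheta<1$.

Now start with every agent within $\eta\le\delta$ of its position in $\bar y$, so that $M\le\eta$. Cut time after each full slot, obtaining blocks of $\ell_0,\ell_1,\dots$ slots. All speeds are at most $2nM$. Until it first leaves $\Omega$, the trajectory therefore moves each agent by at most

$$2n\tau\eta\sum_{k\ge0}\vartheta^k\ell_k.\tag{11}$$

If (11) is less than $\delta$, the trajectory never leaves $\Omega$, and $M\to0$.

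When all slots are full, (11) is less than $\delta$ for small $\eta$. Under random failures the $\ell_k$ have a common finite mean. By Markov's inequality, (11) is then less than $\delta$ with probability at least $1/2$ for small $\eta$.

By hypothesis, a finite piece of a signal brings $y$ within $\eta$ of $\bar y$. In the slotted case this piece has positive probability and is independent of the later slots. $\square$

**Theorem 1.** Let $\partial X$ be $C^2$, $n\ge4$ and $0<\tau<1$, and let $y(0)$ be exterior.

(i) If $y(0)$ is aligned, then $r_i(t)\ge\min_jr_j(0)$ for every $i$, $t$ and signal.

(ii) Otherwise, some $\tau$-slotted outage causes collapse, and random failures cause collapse with positive probability.

*Proof:* (i) Keep the projection points and the common bearing fixed, and let the distances solve $\dot r_i=\sum_{j\in\mathcal N_i(t)}(r_j-r_i)$. This gives the solution of (6), and its smallest distance is nondecreasing.

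(ii) *Step 1.* Suppose that a state $y$ holds nonzero vectors $p,q$ with $|q|\le|p|$ and $\hat p\ne\hat q$. We claim that the iteration of Lemma 4, with $m_0=q$, can be run within $\mathcal R_\tau(y)$ while a copy of $q$ is retained.

First consider any simple directed cycle of length at least three. By copying, make every agent hold $p$ or $q$ without losing either vector. If one of them is absent from the cycle, copy it in along a shortest path. This overwrites only one node of the cycle.

Keep one holder of each vector on the cycle, and let the other nodes of the cycle copy in turn. The cycle is now split into a block holding $p$ and a block holding $q$. Either block can advance by one node into the other, provided that the other has at least two nodes. By alternating such moves, we can produce every splitting of the cycle into two nonempty blocks.

There are three cases.

*(a) There is a simple directed cycle of length at least four.* Let $i_0,\dots,i_4$ be consecutive nodes on it, with $i_s$ hearing $i_{s+1}$. We allow $i_0=i_4$. Suppose that $(i_1,i_2,i_3,i_4)$ hold $(p,p,m_k,q)$, as can be arranged for $k=0$.

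Let $i_2$ follow $i_3$ for one slot. Then let $i_3$ copy $i_4$, and let $i_0$ copy $i_1$. Now $(i_0,i_1,i_2,i_3)$ hold $(p,p,m_{k+1},q)$, and the step can be repeated.

*(b) There is a directed cycle of length three.* Since $n\ge4$, some node outside the cycle hears a node on it. Arrange for the latter to hold $q$, and store $q$ at the outside node.

Suppose that the consecutive cycle nodes $(i_1,i_2,i_3)$ hold $(p,p,m_k)$, as can be arranged for $k=0$. Let $i_2$ follow $i_3$ for one slot, and then let $i_3$ copy $i_1$. Now $(i_3,i_1,i_2)$ hold $(p,p,m_{k+1})$.

*(c) All simple directed cycles have length two.* Then $\mathcal G^w$ is a tree with arcs in both directions. Extend the path between holders of $p$ and $q$ to a maximal path, and copy the two vectors outward. A leaf $a$ now holds $p$, and another leaf $a'$ holds $q$.

Since $n\ge4$, the neighbor $b$ of $a$ has a neighbor $c\notin\{a,a'\}$. Copy $q$ to $c$ along the tree, which leaves $a$ untouched. Then repeat three operations: $b$ copies $a$; $b$ follows $c$ for one slot; $c$ copies $b$. This proves the claim.

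*Step 2.* We use a minimal-point argument in the spirit of Ekeland [12]. Choose initial vectors $p_0,q_0$ with $\alpha=|\hat p_0-\hat q_0|>0$, and put $\varepsilon=\alpha/(2|p_0|+2|q_0|)$. Fix $0<\eta\le\min\{|p_0|,|q_0|\}$. Consider all pairs $(p,q)$ that are held by a state of $\mathcal R_\tau(y(0))$ and satisfy

$$|p|,|q|\ge\eta,\qquad|\hat p-\hat q|\ge\alpha/2+\varepsilon(|p|+|q|).\tag{12}$$

They form a compact set containing $(p_0,q_0)$. Take a pair minimizing $|p|+|q|$, labeled so that $|q|\le|p|$.

Suppose that $|p|>\eta$. By Step 1 and Lemma 4, for large $k$ a state of $\mathcal R_\tau(y(0))$ holds $(m_k,q)$, where

$$\eta\le|m_k|<|p|,\qquad|\hat m_k-\hat p|\le\varepsilon(|p|-|m_k|).$$

This pair satisfies (12), contradicting minimality. Hence $|p|=|q|=\eta$.

*Step 3.* Make every agent hold $p$ or $q$, keeping both vectors. Let $\eta\to0$ along a sequence for which the same two agents hold $p$ and $q$, and for which the states and the two bearings converge.

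The limit state lies in $\mathcal R_\tau(y(0))$ and has $M=0$. The two agents lie on the boundaries of their bodies. Their normals are unique by smoothness, and they differ by at least $\alpha/2$ by (12). The limit is therefore a trap, and Lemma 5 applies. $\square$

**Remark 1.** For a point target, (6) is linear and the vectors stay in their initial convex hull. Theorem 1 shows that the resulting guarantee disappears when the point is replaced by an arbitrarily small ball. For a strictly convex $C^2$ target, the aligned states have measure zero, so (ii) applies to almost every exterior state. The outage depends on the initial state. We give no upper bound on its length and no quantitative lower bound on the probability of collapse.

The next result shows that Theorem 1 fails for three agents.

**Theorem 2.** Let $X$ be the unit disc centered at the origin, let $n=3$, and write $z_i=r_ie^{\iota\theta_i}$. Put $\Delta=\max_i\theta_i-\min_i\theta_i$. If all $r_i(0)\in[3/4,1]$ and $\Delta(0)<1/6$, then for every $i$, $t$ and signal,

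$$r_i(t)\ge\min_jr_j(0)-9\Delta(0)^2>1/2.$$

*Proof:* It suffices to prove the bound on the maximal interval where all $r_i>1/2$. There $r_i\le1$, and

$$\dot\theta_i=\sum_j\frac{r_j\sin(\theta_j-\theta_i)}{1+r_i},\qquad \dot r_i=\sum_j\big(r_j\cos(\theta_j-\theta_i)-r_i\big),$$

with sums over $\mathcal N_i(t)$. Hence $\theta_-=\min\theta_i$ is nondecreasing, $\theta_+=\max\theta_i$ is nonincreasing, and

$$\dot\theta_i=\sum_j\lambda_{ij}(\theta_j-\theta_i),\qquad \dot r_i\ge\sum_j\Big(r_j-r_i-\tfrac12(\theta_j-\theta_i)^2\Big),$$

where $1/5\le\lambda_{ij}\le1$. Define

$$\psi_i=3(\theta_i-\theta_-)(\theta_+-\theta_i),\qquad V=\min_i(r_i+\psi_i)-9\Delta^2.$$

Take a time at which all these Lipschitz functions are differentiable, and let $i$ attain the minimum. Then $r_j-r_i\ge\psi_i-\psi_j$ and $\dot V=\dot r_i+\dot\psi_i-18\Delta\dot\Delta$.

Suppose first that $\theta_-<\theta_i<\theta_+$. Since $n=3$, both other agents have $\psi_j=0$. For a neighbor $j$, put $a=|\theta_j-\theta_i|$ and $b=\Delta-a$. Its contribution to $\dot V$ through $\dot r_i$ and $\dot\theta_i$ is at least

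$$3ab-\tfrac12a^2+3\lambda_{ij}a(a-b)=3(1-\lambda_{ij})ab+\big(3\lambda_{ij}-\tfrac12\big)a^2\ge0.$$

The motion of $\theta_\pm$ contributes at least $3\Delta\dot\Delta-18\Delta\dot\Delta\ge0$.

Suppose next that $\theta_i$ equals $\theta_-$ or $\theta_+$. The nonnegative function $\psi_i$ vanishes, so $\dot\psi_i=0$. With $s=\sum_j|\theta_j-\theta_i|$, we have $\dot r_i\ge-\frac72\Delta s$ and $-\dot\Delta\ge s/5$. Again $\dot V\ge0$.

Thus $V$ is nondecreasing. Since $0\le\psi_i\le9\Delta^2$, we obtain $r_i(t)\ge V(t)\ge V(0)\ge\min_jr_j(0)-9\Delta(0)^2$. $\square$

### B. General Convex Targets

Without smoothness, Lemma 4 is available only above normal points. We use additional agents to steer a follower exactly to such points.

Fix the initial state. Call a finite set $B$ of vectors *attainable* if one state of $\mathcal R(y(0))$ holds all its elements. If $\mathcal G^w$ is complete and $|B|\le n-k$, then any $k$ prescribed agents can be *freed*: by copying, we arrange that the other agents hold all of $B$.

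The next lemma uses the familiar idea of stabilizing a switched system through a convex combination of its vector fields [13].

**Lemma 6.** Let $\mathcal G^w$ be complete. Suppose that, in a state $y$, the agents other than $i$ hold all elements of $B$. Let $y^*$ satisfy $c=\phi_i(y^*)\in\operatorname{conv}B$. Then $\mathcal R(y)$ contains a state that differs from $y$ only in agent $i$ and has $z_i=c$. If also $0\ne c\in\operatorname{int}\operatorname{cone}B$, this state can be chosen with $y_i=y^*$.

*Proof:* Among the states of $\mathcal R(y)$ that differ from $y$ only in agent $i$, choose one minimizing $|w|$, where $w=y_i-y^*$. Following an element of $B$ for a short time cannot decrease $|w|$. Therefore

$$\langle w,b-z_i\rangle\ge0\qquad\text{for all }b\in B.$$

Taking a convex combination and using (1), we get $0\le\langle w,c-z_i\rangle\le-|c-z_i|^2$. Hence $z_i=c$.

By (2), $\langle w,c\rangle=0$. The linear function $\langle w,\cdot\rangle$ is thus nonnegative on $\operatorname{cone}B$ and vanishes at $c$. If $c$ is an interior point of the cone, then $w=0$. $\square$

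**Lemma 7.** Let $\mathcal G^w$ be complete, and let $A\cup\{b\}$ be attainable with $|A|\le n-4$. If $v\in\Sigma\cap\operatorname{int}\operatorname{cone}A$, then $A\cup\{\rho v\}$ is attainable for some

$$0\le\rho\le\max\{0,\langle b,v\rangle\}.$$

*Proof:* Consider the numbers $\rho\ge0$ for which $A\cup\{b,\rho v\}$ is attainable. They form a compact set. It is nonempty by Lemma 6, because $\operatorname{conv}A$ contains a positive multiple of $v$. Let $\rho$ be its minimum, and suppose that $\rho>\max\{0,\langle b,v\rangle\}$.

Put $p=\rho v$. Choose an agent $i$ and a normal point $\xi$ of $X_i$ with normal $v$. Free agent $i$, place it at $\xi+p$ by Lemma 6, and let it follow $b$ briefly. Its distance has initial derivative $\langle b,v\rangle-\rho<0$. So $A\cup\{b,p,m_0\}$ is attainable for some $m_0$ with $|m_0|<\rho$.

Suppose that $A\cup\{b,p,m_k\}$ is attainable. This set has at most $n-1$ elements. We can therefore free $i$ again, place it at $\xi+p$, and let it follow $m_k$ for time $1/2$. This makes $A\cup\{b,p,m_{k+1}\}$ attainable. By Lemma 4,

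$$m_k=(\rho-\delta_k)v+w_k,\qquad\delta_k>0,\qquad|w_k|=o(\delta_k).$$

Since $v\in\operatorname{int}\operatorname{cone}A$, for large $k$ we can write $\frac12\delta_kv-w_k=\sum_{a\in A}\mu_aa$ with $\mu_a\ge0$. Then

$$\frac{m_k+\sum_a\mu_aa}{1+\sum_a\mu_a}=\frac{\rho-\delta_k/2}{1+\sum_a\mu_a}\,v=\rho'v,\qquad0<\rho'<\rho.$$

This vector lies in $\operatorname{conv}(A\cup\{m_k\})$. By Lemma 6, $A\cup\{b,\rho'v\}$ is attainable, contradicting minimality. $\square$

**Theorem 3.** Let $\mathcal G^w$ be complete, and let $A$ be a set of at most $n-4$ of the initial vectors. If $\operatorname{int}\operatorname{cone}A$ contains distinct directions $v\in\Sigma_i$ and $v'\in\Sigma_j$, then $\underline r(y(0))=0$. If moreover $i\ne j$, some outage causes collapse.

*Proof:* Apply Lemma 7 alternately to $v$ and $v'$, each time taking the previous output as $b$, as in the method of alternating projections. The resulting lengths satisfy

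$$\rho_{k+1}\le\max\{0,\langle v,v'\rangle\}\,\rho_k,$$

so they tend to zero. By compactness, $A\cup\{0\}$ is attainable. Every agent can copy the zero vector, and (8) gives $\underline r(y(0))=0$.

Now let $i\ne j$. Retain $A\cup\{0\}$ and free both agents. Let $\xi\in\partial X_i$ and $\xi'\in\partial X_j$ be normal points with normals $v$ and $v'$. For small $\eta>0$, both $\eta v$ and $\eta v'$ lie in $\operatorname{conv}(A\cup\{0\})$. By Lemma 6, place $i$ at $\xi+\eta v$ and $j$ at $\xi'+\eta v'$. Let all other agents copy zero. Letting $\eta\to0$ along a subsequence gives a trap in $\mathcal R(y(0))$, and Lemma 5 applies. $\square$

**Remark 2.** If $\partial X$ is only $C^1$, the outer normal map is continuous and onto the unit sphere, so every $\Sigma_i$ is dense. For complete $\mathcal G^w$ and $n\ge d+4$, an outage therefore causes collapse whenever the initial vectors span $\mathbb R^d$.

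We can now characterize the targets that admit a guarantee near every formation.

**Theorem 4.** Let $\mathcal G^w$ be complete and $n\ge d+4$. For any consistent weights, the following are equivalent.

(i) $X$ is a polytope.

(ii) For each $\varepsilon\in(0,1)$ there is $\alpha>0$ such that, from every exterior state whose bearings make pairwise angles at most $\alpha$,

$$r_i(t)\ge(1-\varepsilon)\min_jr_j(0)$$

for every $i$, $t$ and signal.

(iii) Every formation has a neighborhood on which $\underline r>0$.

The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold for every $n$ and every configuration graph.

*Proof:* (i)$\Rightarrow$(ii). Fix a unit vector $v$. A vertex of $X_i$ that does not maximize $\langle\cdot,v\rangle$ does not maximize $\langle\cdot,u\rangle$ for $u$ near $v$. As there are finitely many vertices, we can choose $\beta(v)\in(0,\pi/4)$ with $\cos\beta(v)\ge1-\varepsilon$ and

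$$F_i(u)\subseteq F_i(v)\quad\text{for all }i\tag{13}$$

whenever $\angle(u,v)<2\beta(v)$. The open caps with centers $v$ and radii $\beta(v)$ cover the sphere. Take $\alpha$ smaller than a Lebesgue number of this cover. The initial bearings then lie in one cap, with center $v$ and radius $\beta$.

Consider the maximal interval on which the state is exterior and all $\angle(z_i,v)<2\beta$. There, (13) shows that $s_i=\langle z_i,v\rangle$ equals $\langle y_i,v\rangle-h_i(v)$. Hence

$$\dot s_i=\sum_{j\in\mathcal N_i(t)}(s_j-s_i).\tag{14}$$

Both families $-s_i$ and $r_i\cos\beta-s_i$ satisfy (4). The maximum principle gives

$$r_i\ge s_i\ge\cos\beta\,\min_jr_j(0),\qquad s_i\ge r_i\cos\beta.$$

The second inequality says that $\angle(z_i,v)\le\beta$. So the interval is $[0,\infty)$, and (ii) follows.

(ii)$\Rightarrow$(iii). States near a formation are exterior and have nearly equal bearings.

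(iii)$\Rightarrow$(i). Suppose that $X$ is not a polytope. By Lemma 1(i), $\Sigma_1$ has an accumulation point $v$. For each $k$, choose $d$ unit vectors within $1/k$ of $v$ whose cone has $v$ in its interior.

Fix any $\rho>0$. By (2), there is a state $y^{(k)}$ in which $d$ agents hold these vectors multiplied by $\rho$ and the others hold $\rho v$. The interior of the cone contains infinitely many points of $\Sigma_1$. Since $d\le n-4$, Theorem 3 gives $\underline r(y^{(k)})=0$.

The states $y^{(k)}$ are bounded, and each of their limit points is a formation with common vector $\rho v$. This contradicts (iii). $\square$

**Remark 3.** The number $\rho$ in the last step is arbitrary. For a target that is not a polytope, (iii) therefore fails at formations of every distance. Polytopes also need the angle restriction in (ii), since Theorem 3 applies to them at every distance.

### C. Special Case: $d=2$

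For an exterior initial state, put $Z=\operatorname{conv}\{z_1(0),\dots,z_n(0)\}$. If $0\notin Z$, the directions of the points of $Z$ form a closed arc $J$ shorter than $\pi$.

**Theorem 5.** Let $d=2$ and $n\ge6$, let $\mathcal G^w$ be complete, and let $y(0)$ be exterior. If $0\in Z$, or if the interior of $J$ contains at least two points of $\Sigma$, then $\underline r(y(0))=0$. Otherwise, provided that the endpoints of $J$ lie outside the closure of $\Sigma$,

$$\underline r(y(0))=\begin{cases}\operatorname{dist}(0,Z),&J\cap\Sigma=\emptyset,\\[2pt] \max\{0,\min_i\langle z_i(0),v\rangle\},&J\cap\Sigma=\{v\}.\end{cases}$$

*Proof:* We begin with the upper bounds. The point of $Z$ nearest to the origin is a convex combination of at most three initial vectors. By Lemma 6 it is attainable, and all agents can copy it. Thus $\underline r\le\operatorname{dist}(0,Z)$ by (8).

If $0\notin Z$ and $J$ has nonempty interior, let $A$ consist of two initial vectors pointing to the endpoints of $J$. Theorem 3 covers the case of two interior points of $\Sigma$. In the case of one interior point $v$, apply Lemma 7 with an initial vector $b$ minimizing $\langle b,v\rangle$, and let all agents copy the result.

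We turn to the lower bounds. When $J\cap\Sigma=\emptyset$, let $v$ be the direction of the point of $Z$ nearest to the origin. Then $\min_i\langle z_i(0),v\rangle=\operatorname{dist}(0,Z)$. In both cases, it remains to prove that $r_i(t)\ge s^0$ whenever $s^0=\min_i\langle z_i(0),v\rangle$ is positive.

By the endpoint assumption, there is an open arc $U\supset J$, shorter than $\pi$, with $U\cap\Sigma\subseteq\{v\}$. By Lemma 1(ii), $F_i(u)$ is a constant single point on each component of $U\setminus\{v\}$. By continuity of $h_i$, these points belong to $F_i(v)$. So (13) holds for all $u\in U$.

Consider the maximal interval on which the state is exterior and all bearings lie in $U$. There (14) holds, and hence $r_i\ge s^0$.

Put $g_i=\operatorname{dist}(z_i,\operatorname{cone}Z)$. When $g_i>0$, the bearing of agent $i$ lies in $U\setminus J$. Its projection point is then locally constant, so $\dot z_i=\sum_j(z_j-z_i)$. Convexity of the distance function gives (4) at these times. At almost every time with $g_i=0$ we have $\dot g_i=0$, and (4) holds again.

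Therefore all $g_i$ remain zero, and the bearings stay in the compact arc $J\subset U$. The interval is thus $[0,\infty)$. $\square$

## IV. Numerical Example

The values below are obtained from the formulas above, without simulation.

- **Disc.** The consistent example of [1, Section IV] has five agents on a directed ring around the unit disc, with $x_1(0)=2+4\iota$, $x_2(0)=4+3\iota$ and weight $w_{12}=\iota$. Since $\iota x_2(0)=-3+4\iota$ is not a positive multiple of $x_1(0)$, the state is not aligned. The periodic signal simulated in [1] surrounds the disc. By Theorem 1, another UJSC signal on the same ring causes collapse. Such a signal still exists if all initial positions are multiplied by any factor greater than one. For this target, $\lambda=\rho/(1+\rho)$. With $\rho=1$ and $\tau=1/2$, the factor in (10) is $\gamma=1/(1+e^{-1/4})\approx0.56$.

- **Hexagon.** Let $X$ be a regular hexagon centered at the origin, with edge normals at the multiples of $60^\circ$. Take six agents on a complete graph, with desired projection directions $60^\circ$ apart and $Q_1=I$. Then all $X_i=X$. Let every initial distance be $\rho$. Theorem 5 gives the following values, and in the last row Theorem 3 gives an actual collapse.

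| Arc $J$ of initial bearings | Edge normals in $J$ | Guaranteed distance |
|---|---|---|
| $[10^\circ,50^\circ]$ | 0 | $\rho\cos20^\circ\approx0.940\rho$ |
| $[-10^\circ,30^\circ]$ | 1 | $\rho\cos30^\circ\approx0.866\rho$ |
| $[-59^\circ,59^\circ]$ | 1 | $\rho\cos59^\circ\approx0.515\rho$ |
| $[-1^\circ,61^\circ]$ | 2 | $0$ |

## V. Conclusion

Under directed switching, consistent weights and a distant start do not keep controller (5) away from its target. With a $C^2$ target and at least four agents, a finite outage can turn any error in the projection angles into collapse. With a complete configuration graph and at least $d+4$ agents, the guaranteed distance is positive near every formation exactly when the target is a polytope.

Three questions remain open: how long an outage is needed for a given angular error, whether Theorem 4 holds for sparse graphs or fewer agents, and what the guaranteed distance is in the borderline cases of Theorem 5. The results concern controller (5) only and do not exclude guarantees for other controllers.
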